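# Tracking from the Latent Error Alone: Quadratic Obstructions, Universal *p*-Norm Control, and the Sharp Dimension *m* + 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman tracking controllers often see the plant only through the latent error $g(x)-g(x_d)\in\mathbb R^N$. We ask what this restriction costs. Suppose that a discrete-time plant with $m$ inputs has a closed $m$-manifold of setpoints held by one constant input, as a rotor or a rigid body does. Then both controllers of Hirano and Tsukamoto can stall at arbitrarily small nonzero errors, for every continuous encoder and every $N$. Replacing the Euclidean norm in their optimization-based controller by a $p$-norm, $2<p<\infty$, removes the obstruction. With generic matrices and $N\ge m+2$, an arbitrarily small uniform perturbation of any continuous encoder attains any contraction rate certified by a continuous metric and state-dependent gain on a compact set of references. This holds up to an arbitrarily small loss in rate, on a possibly thin tube. If the dimension and the controller parameters may also be chosen, the controller approximates every antisymmetric $C^1$ tracking law on any prescribed compact set. Finally, if the linearizations along the setpoint manifold are stabilizable, no continuous encoder and continuous law with $N\le m+1$ stabilize all the setpoints with a common radius of attraction. For these plants the least latent dimension is exactly $m+2$, whatever the state dimension.

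## I. Introduction

Koopman-based control encodes the state of a nonlinear plant as a vector $g(x)$ and designs feedback for an approximately linear model of that vector [2]. Hirano and Tsukamoto [1] combine this approach with contraction theory and conformal prediction to bound the closed-loop tracking error. They study a linear nominal feedback controller (NFC) and a convex program, the controller with robust disturbance rejection (CRDR). Both have the form

$$u_k=u_{d,k}+\pi\big(g(x_k)-g(x_{d,k})\big). \tag{1}$$

The law $\pi$ is never told where the reference is. Yet the right correction for a nonlinear plant usually depends on the operating point, and the states encoded in [1] include a heading angle and a rotation matrix. For the heading encoder $g(\theta)=(\cos\theta,\sin\theta)$, the same small vector $g(\theta)-g(\theta_d)$ arises from a lead on one side of the circle and from a lag on the opposite side. This suggests a question that is separate from model accuracy. *Can a better encoder make the latent error sufficient for tracking, and how many latent coordinates does it take?*

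Our contributions are the following.

1. On a closed $m$-manifold of setpoints held by one constant input, NFC and CRDR stall for every continuous encoder in every dimension (Proposition 1).
2. We characterize the Lipschitz, homogeneous, translation-equivariant laws that can approximate every continuous gain schedule on a compact set (Theorem 1). Consequently, CRDR with a $p$-norm, $2<p<\infty$, and generic matrices locally attains any certified contraction rate, up to an arbitrarily small loss, once $N\ge m+2$ (Theorem 2).
3. With enough coordinates and suitable parameters, this controller approximates every antisymmetric $C^1$ tracking law on a prescribed compact set (Theorem 3).
4. For every stabilizable setpoint manifold as in item 1, the least dimension in which a continuous controller (1) stabilizes all setpoints with a common radius of attraction is $m+2$ (Theorem 4).

The positive results are existence theorems. Their encoders are built from a given certificate or tracking law, and we do not claim that they yield accurate linear predictors.

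*Related Work:* Known limits of lifted linear models concern which plants admit them [3], [4]. Our question concerns the information available to the controller, and no model accuracy is assumed. Koopman embeddings are related to contraction in [5] and [1]. A control contraction metric supplies a differential gain that need not be the Jacobian of any map. Such a gain is usually implemented by integration along a path [6] or by dynamic extension [7]. We implement it with a fixed static function of the latent error. The obstruction of Bhat and Bernstein [8] concerns global stabilization, whereas ours persist at arbitrarily small errors.

The closest geometric work concerns skew loops, which are closed curves without parallel tangents [11], and their generalization to totally nonparallel immersions. Harrison [12] proved that every $n$-manifold has such an immersion in $\mathbb R^{4n-1}$, and that this dimension can be necessary. For such an encoder a nonzero vector $Dg(x)\xi$ determines $(x,\xi)$, so a law tailored to the plant could recover any gain. Theorems 1 and 2 approximate the gain with $m+2$ coordinates, independently of $n$, and with a law chosen before the plant. Their proofs use corrugations in the manner of Nash and Gromov [13]. Lemma 2 is a relative of holonomic approximation [14], which Massot and Theillière [15] derived from convex integration.

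## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in X,\quad u_k\in\mathbb R^m, \tag{2}$$

where $m\ge1$, $f$ is $C^1$, and $X$ is a connected smooth $n$-manifold without boundary, properly embedded in some $\mathbb R^\nu$. References $(x_{d,k},u_{d,k})$ satisfy (2). We write $|\cdot|$ for the Euclidean norm and $f_x,f_u$ for the partial derivatives. A *closed* manifold is compact and has no boundary.

### A. Latent-Error Feedback

**Definition 1 (Latent-Error Feedback).** A latent-error feedback of dimension $N$ is a controller (1) in which $g:X\to\mathbb R^N$ and $\pi:\mathbb R^N\to\mathbb R^m$ are continuous and $\pi(0)=0$.

**Definition 2 (Contraction Certificate).** Let $\mathcal R\subset X\times\mathbb R^m$ be compact. A certificate of rate $\gamma\in[0,1)$ on $\mathcal R$ consists of a continuous Riemannian metric $W$ on $X$ and a continuous gain $K:X\to\mathbb R^{m\times\nu}$ such that

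$$\big|\big(f_x(y,u)-f_u(y,u)K(y)\big)\xi\big|_{W(f(y,u))}\le\gamma|\xi|_{W(y)}$$

for all $(y,u)\in\mathcal R$ and $\xi\in T_yX$. The distance induced by $W$ is denoted by $d_W$.

**Definition 3 (Rest Manifold).** A rest manifold is a closed connected smooth $m$-dimensional submanifold $E\subset X$ whose points are all equilibria for one constant input. We normalize that input to zero, so $f(y,0)=y$ on $E$. We call $E$ *stabilizable* if the pair $(f_x(y,0),f_u(y,0))$ is stabilizable for every $y\in E$.

A latent-error feedback *regulates* $E$ if there is $r>0$ such that each $y\in E$ is a Lyapunov stable fixed point of

$$F_y(x)=f\big(x,\pi(g(x)-g(y))\big)$$

and attracts every $x\in X$ with $|x-y|\le r$.

### B. Topological Tools

We use three published results.

**Hopf's theorem** ([9]; see [10, Theorem 1.2]). Let $E$ be a closed Riemannian $m$-manifold and let $\delta>0$. Every continuous map $E\to\mathbb R^m$ takes equal values at the endpoints of some geodesic of length $\delta$.

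**Duality** [18, Chapter VIII, §3]. Let $Y$ be an oriented $d$-manifold and $\Gamma\subset Y$ a compact neighborhood retract. Local degrees identify $H_d(Y,\Gamma;\mathbb Z)$ with the group of locally constant integer functions on $Y\setminus\Gamma$ whose support is relatively compact in $Y$.

**Horn's theorem** [19]. Let $S_0\subset S_1\subset S_2\subset\mathbb R^n$ be convex, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $F:S_2\to\mathbb R^n$ be continuous. Suppose that, for some $M\ge1$, we have $F^j(S_1)\subset S_2$ for $1\le j<M$ and $F^j(S_1)\subset S_0$ for $M\le j<2M$. Then $F$ has a fixed point in $S_0$.

## III. MAIN CONTRIBUTIONS

We first identify the obstruction caused by the Euclidean norm. We then prove the local and the finite-error realization theorems, and finally the lower bound on the dimension.

### A. Controller Design

NFC is the linear law $\pi(e)=-K_0e$. The next definition is the CRDR of [1] when $p=2$.

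**Definition 4 ($p$-CRDR).** Fix $2\le p<\infty$, matrices $A,\Theta\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times m}$ with $\Theta$ invertible, and constants $c,\rho>0$ and $\gamma_0\in(0,1)$. Put $V(e)=\|\Theta e\|_p$. The value $\pi(e)$ is the $v$-component of the solution of

$$\min_{v,s}\ |v|^2+cs^2\quad\text{s.t.}\quad V(Ae+Bv)\le\gamma_0V(e)-\rho+s.$$

Equivalently, $\pi(e)$ minimizes

$$J(v)=|v|^2+c\big(V(Ae+Bv)-\gamma_0V(e)+\rho\big)_+^2. \tag{3}$$

This function is strongly convex in $v$, jointly continuous, and unchanged by $(e,v)\mapsto(-e,-v)$. Hence $\pi$ is well defined, continuous and odd.

**Proposition 1 (Stalling).** *Let $E$ be a rest manifold with any smooth Riemannian metric. Use NFC or $2$-CRDR, with any dimension, any parameters and any continuous encoder. For every $\delta>0$ not exceeding the injectivity radius of $E$, there are $x,y\in E$ at distance $\delta$ such that the plant started at $x$ with setpoint $y$ stays at $x$ forever.*

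*Proof.* Put $L=K_0$ for NFC and $L=B^\top\Theta^\top\Theta A$ for $2$-CRDR. In both cases $Le=0$ implies $\pi(e)=0$. For $2$-CRDR this holds because then

$$|\Theta(Ae+Bv)|^2=|\Theta Ae|^2+|\Theta Bv|^2,$$

so $v=0$ minimizes both terms of (3). Hopf's theorem, applied to $Lg:E\to\mathbb R^m$, gives $x,y$ at distance $\delta$ with $L(g(x)-g(y))=0$. Thus $F_y(x)=f(x,0)=x$. ∎

This is consistent with the probabilistic bounds of [1], since stalled pairs may be rare or have large residuals. The cause of the stall is that both laws vanish on a linear subspace of codimension at most $m$. We now examine what happens for $p>2$.

**Definition 5 (Admissible Matrices).** The matrices in Definition 4 are admissible if $A$ is invertible and $\Theta Bv$ has at least three nonzero entries for every $v\ne0$.

If $N\ge m+2$, the second condition holds whenever all $m\times m$ minors of $\Theta B$ are nonzero. Admissibility is therefore generic in these dimensions.

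**Definition 6 (Read-Out).** A read-out for $C\in\mathbb R^{N\times m}$ is a Lipschitz map $\Pi:\mathbb R^N\to\mathbb R^m$ such that

$$\Pi(tz)=t\,\Pi(z),\qquad \Pi(z+Cv)=\Pi(z)+v$$

for all $t\in\mathbb R$, $z\in\mathbb R^N$ and $v\in\mathbb R^m$. It is *spanning* if $\Pi^{-1}(0)$ spans $\mathbb R^N$.

Throughout, $\psi(s)=|s|^{p-2}s$, applied entrywise to vectors. This is an increasing bijection of $\mathbb R$ with $\psi(st)=\psi(s)\psi(t)$.

**Lemma 1.** *Let $2<p<\infty$, let $C=\Theta B$ be injective, and put $\Pi(z)=\arg\min_v\|z-Cv\|_p$.*

1. *The map $\Pi$ is a read-out for $C$.*
2. *It is spanning if the matrices are admissible.*
3. *For every $\varepsilon>0$ there is $t>0$, independent of $\rho$, such that $p$-CRDR satisfies $|\pi(e)+\Pi(\Theta Ae)|\le\varepsilon|e|$ whenever $|e|\le t\rho$.*

*Proof.* The minimizer is unique and is characterized by

$$C^\top\psi\big(z-C\Pi(z)\big)=0. \tag{4}$$

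*Part 1.* The two identities in Definition 6 follow from uniqueness. Let $r=z-C\Pi(z)$ and $r'=z'-C\Pi(z')$. Since $\psi$ is strictly increasing, $\psi(r)-\psi(r')=Q(r-r')$ for a positive diagonal matrix $Q$. By (4),

$$\Pi(z)-\Pi(z')=(C^\top QC)^{-1}C^\top Q(z-z').$$

We use a classical property of weighted least squares [16]. By Cramer's rule and the Cauchy–Binet formula, the right side is a convex combination of the vectors $C_I^{-1}(z-z')_I$. Here $I$ ranges over the sets of $m$ rows for which $C_I$ is invertible, and the weights are proportional to $(\det C_I)^2\prod_{i\in I}Q_{ii}$. Hence $\Pi$ is Lipschitz with constant $\max_I\|C_I^{-1}\|$.

*Part 2.* Put $S=\ker C^\top$. By (4), $\Pi^{-1}(0)=\psi^{-1}(S)$. Admissibility says that any two coordinate functionals are linearly independent on $S$. Suppose that $\sum_j\ell_j\psi^{-1}(s_j)=0$ for all $s\in S$, and fix $i$.

A real vector space is not a finite union of proper subspaces, so some $s\in S$ has $s_i=0$ and $s_j\ne0$ for all $j\ne i$. Choose also $s'\in S$ with $s'_i=1$. Along the line $s+ts'$, every term with $j\ne i$ is smooth at $t=0$. The remaining term is $\ell_i\operatorname{sgn}(t)|t|^{1/(p-1)}$, which is differentiable at zero only if $\ell_i=0$. Thus no nonzero linear functional vanishes on $\Pi^{-1}(0)$.

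*Part 3.* Scaling (3) gives $\pi_\rho(e)=\rho\,\pi_1(e/\rho)$, so we may take $\rho=1$. Put $v=\pi(e)$ and $v_0=-\Pi(\Theta Ae)$. The vector $v_0$ minimizes $V(Ae+B\,\cdot)$. If $\gamma_0V(e)\le1/2$, the inequality $J(v)\le J(v_0)$ gives

$$|v|^2+c\big[V(Ae+Bv)-V(Ae+Bv_0)\big]\le|v_0|^2=O(|e|^2),$$

and the bracket is nonnegative. Let $e\to0$ along a sequence with $e/|e|\to\bar e$. Then $v/|e|$ is bounded, and each of its limit points minimizes $V(A\bar e+B\,\cdot)$. By uniqueness, $v/|e|$ and $v_0/|e|$ have the same limit. Compactness of the unit sphere gives $v-v_0=o(|e|)$. ∎

### B. Connection to Contraction Theory

For NFC, the effective gain $K_0Dg(x)$ is a Jacobian, so its integral around every loop vanishes. We show that a spanning read-out has no such constraint. The first step approximates an arbitrary matrix field by a Jacobian plus a single rank-one term.

**Lemma 2.** *Let $\mathcal D\subset\mathbb R^\nu$ be compact, let $F:\mathcal D\to\mathbb R^{N\times\nu}$ be continuous, and let $\eta>0$. There are smooth maps $h,w:\mathbb R^\nu\to\mathbb R^N$ and $\lambda:\mathbb R^\nu\to\mathbb R$ such that, on $\mathcal D$,*

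$$|h|\le\eta,\qquad \|Dh+w\,D\lambda-F\|\le\eta.$$

*Proof.* By polynomial approximation we may assume that $F$ is smooth on $\mathbb R^\nu$. Start with $h$, $w$ and $\lambda$ equal to zero, and add the columns of $F$ one at a time. Let $v$ be the next column and $\mu$ the corresponding coordinate function. For $T,\Lambda>0$, put $\theta=\Lambda\mu$ and

$$\lambda'=\lambda+\frac T\Lambda\sin\theta,\qquad w'=w+\frac2T\,v\cos\theta,\qquad h'=h-\frac T\Lambda\,w\sin\theta-\frac{v\sin2\theta}{2\Lambda}.$$

Differentiating and using $2\cos^2\theta-\cos2\theta=1$, we obtain

$$Dh'+w'D\lambda'=Dh+wD\lambda+vD\mu+\frac{2\cos\theta}{T}\,vD\lambda-\frac{T\sin\theta}{\Lambda}Dw-\frac{\sin2\theta}{2\Lambda}Dv.$$

Choose $T$ large and then $\Lambda$ large. The last three terms and $h'-h$ become arbitrarily small on $\mathcal D$. After $\nu$ steps, the terms $vD\mu$ add up to $F$. ∎

**Theorem 1 (Universal Read-Outs).** *For a read-out $\Pi$, the following are equivalent.*

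*(a) $\Pi$ is spanning.*

*(b) For every $\nu$, every compact $\mathcal D\subset\mathbb R^\nu$, all continuous $K:\mathcal D\to\mathbb R^{m\times\nu}$ and $g_0:\mathcal D\to\mathbb R^N$, and every $\varepsilon>0$, there is a smooth $g:\mathbb R^\nu\to\mathbb R^N$ such that*

$$|g(x)-g_0(x)|\le\varepsilon,\qquad |\Pi(Dg(x)\xi)-K(x)\xi|\le\varepsilon|\xi|$$

*for all $x\in\mathcal D$ and $\xi\in\mathbb R^\nu$.*

*Proof.* Assume (a). We may take $g_0$ smooth. Apply Lemma 2 to $F=CK-Dg_0$ with tolerance $\eta$. Choose a basis $z_1,\dots,z_N$ of $\mathbb R^N$ inside $\Pi^{-1}(0)$, and write $w=\sum_ia_iz_i$ with smooth coefficients $a_i$.

Let $b_1,\dots,b_N$ be smooth $1$-periodic functions with mean one and pairwise disjoint supports. Then $\beta_i(t)=\int_0^t(1-b_i)$ is periodic. Define

$$g=g_0+h+\frac1\Lambda\sum_{i=1}^Na_i\,\beta_i(\Lambda\lambda)\,z_i.$$

For large $\Lambda$, we have $|g-g_0|\le2\eta$ on $\mathcal D$, and

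$$Dg=CK-\zeta\,D\lambda+R,\qquad \zeta=\sum_ia_i\,b_i(\Lambda\lambda)\,z_i,\qquad \|R\|\le2\eta.$$

At each point, at most one term of $\zeta$ is nonzero. Every real multiple of $\zeta$ therefore lies in $\Pi^{-1}(0)$, and

$$\Pi\big(CK\xi-(D\lambda\,\xi)\,\zeta\big)=K\xi.$$

It follows that $|\Pi(Dg\,\xi)-K\xi|\le2\eta\operatorname{Lip}(\Pi)|\xi|$. Taking $\eta$ small proves (b).

Now suppose that (a) fails, and let $\ell\ne0$ be orthogonal to $\Pi^{-1}(0)$. Since $z-C\Pi(z)\in\Pi^{-1}(0)$, we have $\ell^\top z=v^\top\Pi(z)$ for all $z$, where $v=C^\top\ell$. In particular $v\ne0$.

Let $\mathcal D$ be the unit circle in $\mathbb R^2$, let $\xi(x)$ be its counterclockwise unit tangent, and put $K(x)=v\,\xi(x)^\top$. If (b) held with $\varepsilon<|v|$, then

$$D(\ell^\top g)\,\xi=v^\top\Pi(Dg\,\xi)\ge|v|^2-\varepsilon|v|>0$$

all around the circle, which is impossible. ∎

For example, the median of three numbers is a read-out for $C=(1,1,1)^\top$. It is spanning because it vanishes on the coordinate axes. The mean of any number of coordinates is a read-out that is not spanning.

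**Theorem 2 (Contraction with $m+2$ Coordinates).** *Suppose that (2) has a certificate $(W,K)$ of rate $\gamma$ on a compact set $\mathcal R$. Fix a $p$-CRDR with $2<p<\infty$ and admissible matrices; $N=m+2$ is allowed. Let $\mathcal D\subset X$ be a compact set containing the states of $\mathcal R$, let $g_0:\mathcal D\to\mathbb R^N$ be continuous, and let $\varepsilon>0$ and $\gamma'\in(\gamma,1)$.*

*Then there are a smooth encoder $g$, with $|g-g_0|\le\varepsilon$ on $\mathcal D$, and a radius $r>0$ such that*

$$d_W\Big(f\big(x,u+\pi(g(x)-g(y))\big),\,f(y,u)\Big)\le\gamma'\,d_W(x,y) \tag{5}$$

*whenever $(y,u)\in\mathcal R$ and $d_W(x,y)\le r$. The same holds for $\pi=-\Pi$, where $\Pi$ is any spanning read-out.*

*Proof.* By compactness, there are $c_1,c_2>0$ such that $|f_uv|_W\le c_1|v|$ and $|\xi|_W\ge c_2|\xi|$ on $\mathcal R$. Choose $\eta>0$ with

$$c_1\eta<(\gamma'-\gamma)c_2,\qquad \|(\Theta A)^{-1}\|\,\eta\le\varepsilon.$$

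Apply Theorem 1 to the read-out of Lemma 1, the gain $K$ and the map $\Theta Ag_0$, with tolerance $\eta$. Call the result $\tilde g$, and put $g=(\Theta A)^{-1}\tilde g$.

Suppose that no $r$ works. Then (5) fails along a sequence $(x_j,y_j,u_j)$ with $t_j=|x_j-y_j|\to0$ and $t_j>0$. Pass to a subsequence on which $(y_j,u_j)\to(y,u)\in\mathcal R$ and $(x_j-y_j)/t_j\to\xi$, a unit vector in $T_yX$. By Lemma 1,

$$\frac{\pi(g(x_j)-g(y_j))}{t_j}\to v=-\Pi(D\tilde g(y)\xi),\qquad |v+K(y)\xi|\le\eta.$$

Divide both sides of (5) by $t_j$. The right side tends to $\gamma'|\xi|_W$. The left side tends to

$$|f_x\xi+f_uv|_W\le\gamma|\xi|_W+c_1\eta<\gamma'|\xi|_W,$$

a contradiction. For $\pi=-\Pi$, use the same proof with $\Theta A$ replaced by the identity. ∎

The map $g_0$ may be a trained Koopman encoder. Replacing it by $g$ changes the one-step residual of any given transition in $\mathcal D$ by at most $(1+\|A\|)\varepsilon$. With an $L$-Lipschitz decoder, it changes the round-trip score of [1] by at most $L\varepsilon$. The radius $r$, however, depends on the constructed encoder and may be very small.

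The union-bound argument of [1] now applies directly in the state space.

**Corollary 1 (High-Probability Tracking Bound).** *Use the controller of Theorem 2 along a reference in $\mathcal R$. Let the true states $x_k$ be random, with scores $s_k=d_W(x_{k+1},f(x_k,u_k))$, and put $d_k=d_W(x_k,x_{d,k})$. Suppose that $d_0\le r$, that $q\le(1-\gamma')r$, and that $\Pr[s_k\le q]\ge1-\alpha/T$ for $0\le k<T$. Then, with probability at least $1-\alpha$,*

$$d_k\le(\gamma')^kd_0+\frac{1-(\gamma')^k}{1-\gamma'}\,q\qquad\text{for all }k\le T.$$

*Proof.* With probability at least $1-\alpha$, all $T$ scores are at most $q$. On that event, induction with (5) gives $d_{k+1}\le\gamma'd_k+q\le r$. ∎

### C. Tracking on Prescribed Compact Sets

Additional coordinates allow the region of validity to be fixed in advance. Since $p$-CRDR is odd, its correction changes sign when the state and the reference are exchanged. We show that, up to approximation, this is its only restriction. The proof follows the Hahn–Banach approach to universal approximation [17].

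**Lemma 3.** *Let $2<p<\infty$, let $\mathcal D\subset\mathbb R^\nu$ be compact, and let $\kappa:\mathbb R^\nu\times\mathbb R^\nu\to\mathbb R$ be $C^1$ with $\kappa(x,y)=-\kappa(y,x)$. For every $\varepsilon>0$ there are finitely many smooth functions $G_j:\mathbb R^\nu\to\mathbb R$ such that*

$$\Big|\psi^{-1}\Big(\sum_j\psi\big(G_j(x)-G_j(y)\big)\Big)-\kappa(x,y)\Big|\le\varepsilon|x-y|\qquad(x,y\in\mathcal D).$$

*Proof.* Consider the compact set

$$\Sigma=\{(x,y,\xi):\ x,y\in\mathcal D,\ |\xi|=1,\ x-y=|x-y|\,\xi\}.$$

With $D_1$ denoting the derivative in the first argument, define on $\Sigma$

$$[\kappa](x,y,\xi)=\int_0^1D_1\kappa\big(y+t(x-y),y\big)\xi\,dt.$$

This function is continuous. It equals $\kappa(x,y)/|x-y|$ for $x\ne y$, and $D_1\kappa(x,x)\xi$ for $x=y$. Write $[G]$ for the same construction applied to $G(x)-G(y)$. All these functions are odd under the involution $(x,y,\xi)\mapsto(y,x,-\xi)$.

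It suffices to show that $\psi([\kappa])$ lies in the closed span of the functions $\psi([G])$ in $C(\Sigma)$. Indeed, scalar coefficients can be absorbed into $G$, and we can then apply the uniformly continuous map $\psi^{-1}$ and multiply by $|x-y|$.

Let $\mu$ be a finite signed measure on $\Sigma$ that annihilates every $\psi([G])$. By Hahn–Banach, we must show that it annihilates $\psi([\kappa])$. We may replace $\mu$ by its odd part.

*Off the diagonal.* Let $S_1,S_2\subset\mathcal D$ be disjoint compact sets, with disjoint compact neighborhoods $U_1,U_2$. Let $\chi_i:\mathbb R^\nu\to[0,1]$ be smooth and supported in $U_i$. The measure $\mu$ annihilates

$$\psi([\chi_1-\chi_2])-\psi([\chi_1])+\psi([\chi_2]).$$

This function vanishes unless $(x,y)$ lies in $U_1\times U_2$ or $U_2\times U_1$. By oddness, these two regions contribute equally to the integral. On the first, the function equals

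$$|x-y|^{1-p}\Big(\psi\big(\chi_1(x)+\chi_2(y)\big)-\psi(\chi_1(x))-\psi(\chi_2(y))\Big).$$

Let $\chi_i$ tend pointwise to the indicator of $S_i$. Dominated convergence gives

$$(2^{p-1}-2)\int_{S_1\times S_2}|x-y|^{1-p}\,d\mu=0.$$

The constant is nonzero because $p\ne2$. Within any such product, compact rectangles form an intersection-closed family generating the Borel sets. Countably many such products cover the pairs with $x\ne y$. Hence $\mu$ is concentrated on $x=y$.

*On the diagonal.* Choose a smooth $1$-periodic $\beta$ with $\int_0^1\psi(\beta')\ne0$. For instance, smooth the sawtooth with slope $2$ on one third of the period and slope $-1$ on the rest, for which the integral is $(2^{p-1}-2)/3$. For smooth $\chi$ and $a\in\mathbb R^\nu$, test $\mu$ with

$$G(x)=\Lambda^{-1}\chi(x)\,\beta(\Lambda a^\top x+s).$$

Averaging over $s\in[0,1]$ and letting $\Lambda\to\infty$ gives

$$\int\psi(\chi(x))\,\psi(a^\top\xi)\,d\mu=0.$$

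The functions $\psi(\chi)$ are dense in $C(\mathcal D)$. Thus $\mu$ annihilates $\omega(x)\psi(a^\top\xi)$ for every continuous $\omega$.

Take a fine partition of unity $\{\omega_i\}$ on $\mathcal D$, points $x_i$ in the supports, and $a_i^\top=D_1\kappa(x_i,x_i)$. The sums $\sum_i\omega_i(x)\psi(a_i^\top\xi)$ approximate $\psi([\kappa])$ uniformly on the diagonal. Therefore $\mu$ annihilates $\psi([\kappa])$. ∎

**Theorem 3 (Approximation of Tracking Laws).** *Fix $2<p<\infty$, $c>0$ and $\gamma_0\in(0,1)$. Let $\mathcal D\subset\mathbb R^\nu$ be compact, and let $\kappa:\mathbb R^\nu\times\mathbb R^\nu\to\mathbb R^m$ be $C^1$ with $\kappa(x,y)=-\kappa(y,x)$. For every $\varepsilon>0$ there are a dimension $N$, a controllable pair $(A,B)$, a margin $\rho>0$ and a smooth encoder $g$ such that $p$-CRDR with $\Theta=I$ satisfies*

$$\big|\pi(g(x)-g(y))-\kappa(x,y)\big|\le\varepsilon|x-y|\qquad(x,y\in\mathcal D).$$

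*Proof.* First let $m=1$, and take the functions $G_j$ of Lemma 3 with a small tolerance. For $\delta>0$, put

$$B=(1,\delta^{p-1},\dots,\delta^{p-1})^\top,\qquad \tilde g=-\delta^{-1}(0,G_1,G_2,\dots)^\top.$$

Write $\Delta_j=G_j(x)-G_j(y)$. By (4), the number $v_\delta=-\Pi(\tilde g(x)-\tilde g(y))$ solves

$$\psi(v_\delta)=\sum_j\psi(\Delta_j-\delta^pv_\delta).$$

By monotonicity, $v_\delta$ lies between $0$ and $v_0=\psi^{-1}(\sum_j\psi(\Delta_j))$. The equation then shows that $v_\delta\to v_0$ as $\delta\to0$, uniformly for bounded $\Delta$. Both quantities are homogeneous of degree one in $\Delta$, and $\Delta/|x-y|$ is bounded on $\mathcal D\times\mathcal D$. Hence $|v_\delta-v_0|/|x-y|\to0$ uniformly.

For general $m$, do this for each component of $\kappa$, stack the encoders, and take $B$ block diagonal. The minimization of $\|z-Bv\|_p^p$ separates over the blocks. We can therefore arrange that

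$$\big|{-\Pi}(\tilde g(x)-\tilde g(y))-\kappa(x,y)\big|\le\tfrac\varepsilon2|x-y|.$$

Let $A$ cyclically permute a basis that starts with the first column of $B$. Then $A$ is invertible and $(A,B)$ is controllable. Put $g=A^{-1}\tilde g$. This map is bounded and Lipschitz on $\mathcal D$, so part 3 of Lemma 1 bounds the remaining error by $\frac\varepsilon2|x-y|$ for large $\rho$. ∎

Suppose that the correction $\kappa(x,y)$ achieves (5) with rate $\gamma$ on some compact set of triples $(x,y,u)$. On compact sets, $f$ is Lipschitz in $u$ and $d_W$ is comparable to Euclidean distance. Theorem 3 therefore gives a $p$-CRDR that achieves any rate $\gamma'>\gamma$ on *the same set*.

### D. The Sharp Latent Dimension

The lower bound covers all continuous encoders and laws, including nonsmooth neural networks. It rests on a statement about chords, in the spirit of Hopf's work on plane curves [20].

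**Lemma 4 (Short Chords).** *Let $E\subset\mathbb R^\nu$ be a closed connected oriented smooth $m$-manifold, and let $r>0$. Let $g:E\to\mathbb R^{m+1}$ be continuous, with $g(x)\ne g(y)$ whenever $0<|x-y|\le r$. Then there is $\sigma>0$ such that every vector $e$ with $|e|<\sigma$ equals $g(x)-g(y)$ for some $x,y\in E$ with $|x-y|\le r$.*

*Proof.* Decrease $r$ so that nearest-point projection onto $E$ is well defined and continuous on the $r$-neighborhood of $E$. By compactness, choose $\sigma>0$ such that

$$|x-y|\le r\ \text{ and }\ |g(x)-g(y)|\le2\sigma\quad\Longrightarrow\quad|x-y|<r/2. \tag{6}$$

*Step 1: Separating the sheets of $g$.* Let $U_y$ be the open ball of radius $\sigma$ about $g(y)$. Form $Y$ from the disjoint union of these balls by identifying $(y,z)$ with $(y',z)$ whenever $z\in U_y\cap U_{y'}$ and $|y-y'|<r/2$. This relation is transitive by (6).

Each ball is an open chart of $Y$, and $P[y,z]=z$ is a local homeomorphism to $\mathbb R^{m+1}$. Distinct points with the same image under $P$ lie in disjoint charts, so $Y$ is Hausdorff. The map $(y,z)\mapsto[y,z]$ is jointly continuous, because $[y,z]=[y_0,z]$ near any given $(y_0,z_0)$. Thus $Y$ is a connected, $\sigma$-compact $(m+1)$-manifold, oriented by $P$. It is noncompact because $P(Y)$ is open.

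Suppose that $|e|<\sigma$ and that $e$ is not a chord as in the statement. Then $e\ne0$. Define

$$\Phi:E\times[0,1]\to Y,\qquad \Phi(y,t)=[y,\,g(y)+te].$$

Each $\Phi(\cdot,t)$ is an embedding, by the hypothesis on $g$. The images $E_0$ and $E_1$ at $t=0$ and $t=1$ are disjoint, by the assumption on $e$.

*Step 2: The local degree of $\Phi$ has one sign.* Take a locally finite partition of unity $\{\omega_i\}$ on $Y$ subordinate to charts $U_{y_i}$. At a point $[y,z]$, the vector $\sum_i\omega_iy_i$ lies within $r/2$ of $y$. Projecting it onto $E$ defines a map $Y\to E$ whose composition with $\Phi(\cdot,0)$ is homotopic to the identity. Hence the common class of $E_0$ and $E_1$ has infinite order in $H_m(Y)$.

Put $\Gamma=E_0\cup E_1$. In the exact sequence

$$0=H_{m+1}(Y)\to H_{m+1}(Y,\Gamma)\to H_m(\Gamma)=\mathbb Z^2\to H_m(Y),$$

the kernel of the last map is generated by $[E_1]-[E_0]$. Therefore $H_{m+1}(Y,\Gamma)$ is infinite cyclic, generated by the class of $\Phi$.

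The set $\Gamma$ is a compact topological manifold, hence a neighborhood retract. By duality, the local degree of $\Phi$ generates the group of locally constant integer functions on $Y\setminus\Gamma$ with relatively compact support. Let $\Omega$ be a component on which this degree is nonzero. The indicator $\mathbf 1_\Omega$ belongs to the group, so it is an integer multiple of the generator. It follows that

$$\deg(\Phi,\cdot)=\pm\mathbf 1_\Omega. \tag{7}$$

*Step 3: The degrees must cancel.* The map $P\circ\Phi$ induces

$$\bar\Phi:E\times(\mathbb R/\mathbb Z)\to\mathbb R^{m+1}/\mathbb Ze,\qquad (y,t)\mapsto g(y)+te.$$

Its domain is closed and oriented, and its target is connected and noncompact. Its degree at every point is therefore zero.

The set $g(E)$ is a finite union of embedded compact $m$-discs, so it is nowhere dense by invariance of domain. We can thus choose $z$ in the open set $P(\Omega)$ outside $g(E)+\mathbb Ze$. Only finitely many points of the compact image of $\Phi$ lie over $z+\mathbb Ze$, and none is in $\Gamma$. By (7) and additivity, the degree of $\bar\Phi$ at the class of $z$ is

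$$\pm\,\#\{\zeta\in\Omega:\ P(\zeta)\in z+\mathbb Ze\}\ne0.$$

This is a contradiction. ∎

**Theorem 4 (Minimal Latent Dimension).** *Let $E$ be a stabilizable rest manifold of (2). The least dimension of a continuous latent-error feedback that regulates $E$ is $m+2$. In that dimension, every $p$-CRDR with $2<p<\infty$ and admissible matrices regulates $E$ exponentially for a suitable smooth encoder.*

*Proof.* *Sufficiency.* For each $y\in E$, solve the discrete algebraic Riccati equation for $(f_x(y,0),f_u(y,0))$ on $T_yX$, with Euclidean state and input weights. The stabilizing solution $W(y)\succ0$ and its gain $K(y)$ depend continuously on $y$. The closed-loop matrix satisfies $A_{cl}^\top WA_{cl}\preceq W-I$, so compactness gives a common rate $\gamma<1$.

Set $K(y)$ to zero on the normal space of $X$, and extend $W$ and $K$ continuously to $X$. This is a certificate on $E\times\{0\}$, and Theorem 2 applies.

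*Necessity.* Suppose that a feedback with $N\le m+1$ regulates $E$ with radius $r$. Append zero coordinates to $g$, ignored by $\pi$, so that $N=m+1$.

Stabilizability makes the map $[f_x-I,\ f_u]:T_yX\oplus\mathbb R^m\to T_yX$ surjective along $E$. By the implicit function theorem, the solutions of $f(x,u)=x$ near $(y,0)$ form an $m$-manifold. That manifold contains a neighborhood of $(y,0)$ in $E\times\{0\}$, which has the same dimension. Thus, near $(y,0)$,

$$f(x,u)=x\quad\Longleftrightarrow\quad x\in E\ \text{ and }\ u=0. \tag{8}$$

The kernel of the surjection is $T_yE\times\{0\}$, so $TE\oplus TX|_E\cong TX|_E\oplus\mathbb R^m$. Comparing determinant line bundles shows that $E$ is orientable.

If $x,y\in E$ and $0<|x-y|\le r$, then $\pi(g(x)-g(y))\ne0$, since otherwise $x$ would be a fixed point of $F_y$. In particular $g(x)\ne g(y)$. Lemma 4 now gives $\sigma>0$ such that

$$\pi(e)\ne0\qquad\text{for }0<|e|<\sigma. \tag{9}$$

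Fix $y\in E$. For $b\in\mathbb R^{m+1}$, consider the biased closed loop

$$F_{y,b}(x)=f\big(x,\pi(g(x)-g(y)-b)\big).$$

By continuity, (8) and (9), there is a neighborhood $U$ of $y$ with the following property for all small $b$: every fixed point $x\in U$ of $F_{y,b}$ satisfies $x\in E$ and $g(x)=g(y)+b$. Since $g(E)$ is nowhere dense, there are arbitrarily small $b$ for which $F_{y,b}$ has no fixed point in $U$.

On the other hand, $y$ is asymptotically stable for $F_y$. In a chart centered at $y$, choose a closed ball $S_2\subset U$ that $F_y$ maps into the chart. Choose a smaller concentric open ball $S_1$ whose closure is attracted to $y$ and has all its iterates in the interior of $S_2$. Let $S_0\subset S_1$ be a smaller concentric closed ball.

Stability and compactness make the attraction of $\overline{S_1}$ uniform. Hence $F_y^j(\overline{S_1})\subset\operatorname{int}S_0$ for all $j$ at least some $M$. The finitely many inclusions with $j<2M$ persist for $F_{y,b}$ when $b$ is small. Horn's theorem then gives a fixed point of $F_{y,b}$ in $S_0\subset U$ for every small $b$, a contradiction. ∎

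## IV. Analytical Examples

### A. A Rotor

Let $\theta_{k+1}=\theta_k+u_k$ on the circle. Choose three equally spaced arcs $I_1,I_2,I_3$ of width $30^\circ$. Let $g_i$ be a smooth real function on the circle with derivative one outside $I_i$.

If the tracking error is below $90^\circ$, the short arc from $\theta_d$ to $\theta$ meets at most one $I_i$. At least two entries of $e=g(\theta)-g(\theta_d)$ then equal the signed error. Hence

$$u=u_d-\operatorname{median}(e_1,e_2,e_3)$$

removes the error in one step. With the mean in place of the median, every continuous encoder stalls (Proposition 1). With two coordinates, no continuous encoder and law regulate the circle (Theorem 4).

### B. Attitude Control

For $R_{k+1}=R_k\exp(\hat u_k)$, the whole group $SO(3)$ is a stabilizable rest manifold with $m=3$. For every error angle in $(0,180^\circ]$, NFC and $2$-CRDR stall at some pair of attitudes. The least latent dimension for regulation is five. It is also five for a sampled rigid body driven by three independent torques, although that plant has six states.

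The law $\hat\kappa(R,R_d)=\log(R^\top R_d)$ is antisymmetric and reaches a setpoint in one step. Cut it off near $180^\circ$, extend it smoothly to the ambient space, and antisymmetrize the extension. For any prescribed angle below $180^\circ$, Theorem 3 then gives a $p$-CRDR that converges exponentially to every setpoint from all errors up to that angle.

### C. The Dubins Car

At constant speed, write the model as $z^+=z+\tau e^{i\theta}$ and $\theta^+=\theta+u$, with position $z\in\mathbb C$ and step length $\tau>0$. In the body frame $\eta=e^{-i\theta_d}\delta z$, the linearization is

$$\eta^+=e^{-iu_d}(\eta+i\tau\,\delta\theta),\qquad \delta\theta^+=\delta\theta+\delta u.$$

For a constant turn $u_d$ with $\sin u_d\ne0$, this system is time invariant and controllable. A constant body-frame gain and Lyapunov matrix therefore give a certificate for all circular references with that turn in a compact workspace.

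By Theorem 2, one encoder with three coordinates tracks all these references locally and exponentially, using either the median law or $p$-CRDR. This plant has no rest manifold, so Proposition 1 does not account for the NFC failure simulated in [1].

## V. Conclusion

For plants with a stabilizable rest manifold, continuous feedback from the latent error needs exactly $m+2$ coordinates to regulate all setpoints. Linear feedback and Euclidean CRDR fail at this task in every dimension. Any $p$-norm with $2<p<\infty$ and admissible matrices succeeds in the minimal dimension, given a suitable encoder. The same controller locally realizes contraction certificates on compact sets of references, up to an arbitrarily small loss in rate. With more coordinates, it approximates every antisymmetric $C^1$ tracking law on a compact set.

We have not estimated the radius in Theorem 2 or the dimension in Theorem 3. Our general encoders oscillate rapidly and may be hard to learn. The tradeoff among latent dimension, encoder regularity and tube radius remains open.

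## References

[1] K. Hirano and H. Tsukamoto, "Conformal Koopman for embedded nonlinear control with statistical robustness: Theory and real-world validation," *ICRA*, 2026, arXiv:2603.21580.

[2] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, 2018.

[3] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537.

[4] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290.

[5] B. Yi and I. R. Manchester, "On the equivalence of contraction and Koopman approaches for nonlinear stability and control," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[6] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

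[7] B. Yi, R. Wang, and I. R. Manchester, "On necessary conditions of tracking control for nonlinear systems via contraction analysis," arXiv:2009.08662.

[8] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[9] H. Hopf, "Eine Verallgemeinerung bekannter Abbildungs- und Überdeckungssätze," *Portugaliae Math.*, vol. 4, 1944.

[10] A. Akopyan, R. Karasev, and A. Volovikov, "Borsuk–Ulam type theorems for metric spaces," arXiv:1209.1249.

[11] M. Ghomi and B. Solomon, "Skew loops and quadric surfaces," *Comment. Math. Helv.*, vol. 77, 2002.

[12] M. Harrison, "Introducing totally nonparallel immersions," arXiv:1907.11312.

[13] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[14] Y. M. Eliashberg and N. M. Mishachev, "Holonomic approximation and Gromov's h-principle," arXiv:math/0101196.

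[15] P. Massot and M. Theillière, "Holonomic approximation through convex integration," arXiv:2107.04344.

[16] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[17] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[18] A. Dold, *Lectures on Algebraic Topology*. Springer, 1972.

[19] W. A. Horn, "Some fixed point theorems for compact maps and flows in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[20] H. Hopf, "Über die Sehnen ebener Kontinuen und die Schleifen geschlossener Wege," *Comment. Math. Helv.*, vol. 9, 1937.
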